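\documentclass{amsart}
\usepackage{amsmath,amssymb,dsfont}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathds{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mm}{\mathbf{m}}

\begin{document}

\title[PRSA determines the wave-shape]{Phase-rectified signal averaging (PRSA) determines the wave-shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Phase-rectified signal averaging (PRSA) summarizes a time series by averaging the windows around the times at which its increment exceeds a threshold. The output is known to distort the oscillations of the input. However, it is not known whether information is destroyed or only re-encoded. We study this inverse problem in two settings. First, for a real-analytic periodic waveform sampled at an irrational frequency, we show that the limiting outputs at any infinite set of thresholds within the range of the increments determine the waveform up to a time shift. When the waveform is a trigonometric polynomial with a missing harmonic, finitely many frequencies are excluded. Second, for a sum of such waveforms with rationally independent frequencies, observed in an unknown stationary mixing noise, we show that the outputs at all thresholds determine the number of components, their frequencies and their waveforms. For Gaussian noise any bounded infinite set of thresholds suffices, and the covariance is determined as well. Examples show that analyticity cannot be weakened to smoothness, and that independence of the frequencies cannot be dropped.
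\end{abstract}

\maketitle

\section{Introduction}
Physiological oscillations are rarely sinusoidal. Much of the information in a pulse wave or a respiratory flow lies in the shape of one cycle, which is modeled by a periodic \emph{wave-shape function} (WSF) \cite{Wu}. The power spectrum gives the amplitudes of the harmonics of a WSF but not their relative phases, so it does not determine the shape.

Phase-rectified signal averaging (PRSA) was proposed by Bauer et al.\ \cite{Bauer} for extracting oscillations from noisy biomedical records. It marks as \emph{hinge points} the times at which the increment of the series exceeds a threshold $c$, and averages the windows centered at these points. Akahori, Najnudel, Wu and Yen \cite{ANWY} recently computed the limit of the output in two models. For two incommensurate sinusoids, the amplitudes are changed in a nonlinear way that depends on $c$, and the relative phase is absent. For stationary Gaussian noise, the output is a multiple of the differenced covariance, and $c$ affects only the multiple. They conclude that the output should not be read as a picture of the input.

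These results describe the map from inputs to outputs. In this paper we ask whether that map is injective: \emph{can two different signals have the same PRSA curves?} To our knowledge this question has not been studied. One case is easy. If there is no noise and each cycle has a single steepest rise, then the output tends to the waveform as $c$ tends to the largest increment. This argument fails when the steepest rise is repeated, and it says nothing about moderate thresholds, where each output mixes a continuum of shifts of an unknown function over an unknown set.

We answer the question in two models. First, we consider one real-analytic WSF sampled at an irrational frequency. Theorem \ref{thm:det} shows that two WSFs that are not time shifts of each other have the same limiting output for at most finitely many thresholds in the range of the increments. For instance, an arbitrarily short interval of thresholds around the customary value $c=0$ determines the amplitudes and the relative phases of all harmonics. No genericity is assumed of either WSF. There is one qualification: for a trigonometric polynomial with a missing harmonic, our proof excludes finitely many sampling frequencies. We have not been able to remove this exception.

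Second, we consider a sum of several oscillations with rationally independent frequencies and a stationary mixing noise. The law of the noise is unknown, and only a first moment is required. Theorem \ref{thm:sto} shows that the PRSA curves determine the number of components, their frequencies and their WSFs. For Gaussian noise they determine the entire law of the input. Only the initial phase of each component is lost, and this is the loss observed in \cite{ANWY}. If the components are sinusoids and the noise is Gaussian, which covers both models of \cite{ANWY}, a single threshold $c\le 0$ is enough (Proposition \ref{prop:one}).

The main difficulty is that the averaging set depends on the unknown signal. For a WSF with infinitely many harmonics, we eliminate the Fourier coefficients between two thresholds and let the order of the harmonic tend to infinity. For a trigonometric polynomial this is impossible, and we continue the output to complex thresholds instead. In the second model, we show that a suitable transform in the threshold is additive over independent components, although PRSA itself is not.

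Section \ref{sec:model} fixes the notation and discusses related work. Section \ref{sec:det} treats one noiseless oscillation, and Section \ref{sec:sto} treats several oscillations in noise. Each of these two sections ends with examples that show the role of the hypotheses.

\section{PRSA algorithm and mathematical model}\label{sec:model}

\subsection{PRSA algorithm}
For a time series $(x_m)_{m\in\Z}$, put $w_m:=x_m-x_{m-1}$. With threshold $c\in\R$ and window length $L$, the output of PRSA is
\[
z_{n,L}(\ell):=\frac{\sum_{m=-n}^n x_{m+\ell}\one_{w_m>c}}{\sum_{m=-n}^n\one_{w_m>c}},\qquad |\ell|\le L .
\]
Our data are the limits of these ratios as $n\to\infty$, for all $\ell\in\Z$ unless stated otherwise. The proportion of hinge points is not assumed to be known.

\subsection{Relationship with other reconstruction problems}
A periodic function is determined up to translation by its correlations of all orders \cite{AK}, and often by its triple correlation alone \cite{JK}. Rupniewski \cite{Rup} recovers a periodic signal from the curve formed by its windows of samples. These results use the joint behavior of the signal at three or more times. PRSA provides only the conditional mean of one sample given an event about one increment.

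For trigonometric polynomials our question is related to moment problems for Laurent polynomials. We take from Pakovich \cite{Pak} the method of converting integral identities into linear relations among the roots of $U(z)=c$, on which the monodromy group acts; see also \cite{ABC}. Those papers study when the moments attached to one polynomial vanish, whereas we compare two unknown polynomials. The closest uniqueness question we know of is that of Larsen \cite{Lar}, who asks whether a random walk on $\Z$ is determined by its return probabilities. Puiseux series and the transposition produced by a simple critical point appear there as well. Our coefficients have no positivity, and our data may come from a short interval of thresholds.

\subsection{Mathematical model}
Write $\T=\R/\Z$, $e(t)=e^{2\pi\ii t}$ and $f_k=\int_\T f(t)e(-kt)\,dt$. In this paper a \emph{WSF} is a real-analytic function $f:\R\to\R$ with least period $1$ and mean zero. We say that $f$ \emph{has a gap} if it is a trigonometric polynomial of some degree $N$ and $f_k=0$ for some $1\le k<N$. In particular, a WSF with infinitely many harmonics has no gap, however sparse its spectrum is. We consider
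\begin{equation}\label{eq:model}
x_m=\sum_{j=1}^J f_j(\xi_jm+\varphi_j)+\eta_m,\qquad J\ge0,
\end{equation}
under the following assumptions.
\begin{enumerate}
\item Each $f_j$ is a WSF, $\xi_j\in(0,1/2)$, and $1,\xi_1,\dots,\xi_J$ are linearly independent over $\mathbb{Q}$.
\item The phases $\varphi_j$ are independent and uniform on $\T$.
\item The noise $\eta$ is independent of the phases, stationary, integrable, centered, and mixing in the sense of ergodic theory. We allow $\eta=0$.
\end{enumerate}
The bound $\xi_j<1/2$ only removes aliasing. A stationary Gaussian process is mixing exactly when its covariance $C(k)$ tends to zero. The product of an ergodic rotation and a mixing system is ergodic \cite{CFS}, so Birkhoff's theorem gives, almost surely,
\[
z_{n,L}(\ell)\longrightarrow\zeta_c(\ell):=\E[x_\ell\mid w_0>c]
\]
whenever $\PP(w_0>c)>0$. We call $\zeta_c$ the \emph{PRSA curve} at threshold $c$.

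\section{PRSA of deterministic signals}\label{sec:det}

Let $x_m=f(\xi m+\varphi)$ and $u(t):=f(t)-f(t-\xi)$. Then
\begin{equation}\label{eq:curve}
\zeta^f_c(\ell)=\frac1{p_u(c)}\int_{\{u>c\}}f(t+\ell\xi)\,dt,\qquad p_u(c):=|\{t\in\T:u(t)>c\}| .
\end{equation}
By Weyl's theorem this is the limit of the output for every fixed $\varphi$. The curve is zero for $c\le\min u$ and undefined for $c\ge\max u$.

\begin{thm}\label{thm:det}
For every WSF $f$ there is a finite set $\mathcal{E}(f)\subset(0,1/2)$, empty unless $f$ has a gap, with the following property. Let $\xi\in(0,1/2)\setminus\mathcal{E}(f)$ be irrational and let $g$ be any WSF. If $\zeta^g_c$ is defined and equal to $\zeta^f_c$ for infinitely many $c\in(\min u,\max u)$, then $g=f(\cdot+h)$ for some $h\in\R$.
\end{thm}

Throughout the proof, $\xi$ is irrational, $f$ and $g$ have equal curves at infinitely many such thresholds, and $v(t):=g(t)-g(t-\xi)$. We have $u_k=(1-e(-k\xi))f_k$, and likewise for $v$. Hence $u$ and $v$ are WSFs with the same harmonics as $f$ and $g$, and it suffices to show that $v$ is a translate of $u$. A dot denotes differentiation in $c$.

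\subsection{Preliminaries}
We first express the hypothesis in terms of level crossings.

\begin{lem}\label{lem:cross}
There are a constant $\kappa>0$ and an open interval $I$, inside the ranges of $u$ and $v$ and free of their critical values, with the following property. Let $t_i(c)$ and $s_j(c)$ be the analytic branches of the solutions in $\T$ of $u(t)=c$ and $v(s)=c$. Let $\delta_i$ and $\delta'_j$ be the signs of $u'(t_i)$ and $v'(s_j)$. Then on $I$
\begin{gather}
u_k\sum_i\delta_i\,e(kt_i)=\kappa\,v_k\sum_j\delta'_j\,e(ks_j)\qquad(k\neq0),\label{eq:cross}\\
\sum_i\delta_i\dot t_i=\kappa\sum_j\delta'_j\dot s_j>0 .\label{eq:density}
\end{gather}
\end{lem}

\begin{proof}
The points $\ell\xi$ are dense in $\T$, so we may replace $\ell\xi$ in \eqref{eq:curve} by a continuous variable and take Fourier coefficients. Thus $\zeta^f_c=\zeta^g_c$ is equivalent to
\begin{equation}\label{eq:fourier}
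p_v(c)\,u_k\int_{\{u>c\}}e(kt)\,dt=p_u(c)\,v_k\int_{\{v>c\}}e(kt)\,dt\qquad(k\ne0).
\end{equation}
The quantity $\beta(c):=\zeta^f_c(0)-\zeta^f_c(-1)$ is the mean of $u$ on $\{u>c\}$. It is positive at our thresholds, so they also lie in $(\min v,\max v)$.

These thresholds accumulate at some $c_0$ from one side. Let $I$ be a short interval on that side, with endpoint $c_0$ and without critical values. On $I$ the crossing points are convergent power series in $|c-c_0|^{1/r}$ for some integer $r$, and so are both sides of \eqref{eq:fourier}. By the identity theorem, \eqref{eq:fourier} holds on all of $I$.

We have $\frac{d}{dc}(p_u\beta)=c\,\dot p_u$, that is, $\dot p_u/p_u=-\dot\beta/(\beta-c)$. The same holds for $p_v$ with the same $\beta$, so $\kappa:=p_u/p_v$ is constant on $I$. Evaluating the integrals in \eqref{eq:fourier} gives \eqref{eq:cross}. Finally, $-\dot p_u=\sum_i\delta_i\dot t_i=\sum_i1/|u'(t_i)|$ gives \eqref{eq:density}.
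\end{proof}

\subsection{Infinitely many harmonics}

\begin{prop}\label{prop:inf}
If $v$ is not a translate of $u$, then $u$ and $v$ are both trigonometric polynomials.
\end{prop}

\begin{proof}
No difference $s_j-t_i$ is constant on $I$. Otherwise $v(t+h)=u(t)$ would hold on an interval, and then everywhere by analyticity. In the same way, since the least periods are $1$, the differences $t_i-t_{i'}$ and $s_j-s_{j'}$ are nonconstant for $i\ne i'$ and $j\neq j'$.

If $u_k\ne0$ or $v_k\neq0$, the two sums in \eqref{eq:cross} are linearly dependent functions of $c$. Hence
\[
D_k(c,c'):=\sum_{i,j}\delta_i\delta'_j\Big[e\big(k(t_i(c)+s_j(c'))\big)-e\big(k(s_j(c)+t_i(c'))\big)\Big]
\]
vanishes on $I^2$. By the first paragraph, the difference $\phi$ of the phases of any two distinct terms of this sum is a nonconstant analytic function on $I^2$. Its gradient is nonzero almost everywhere, so it maps Lebesgue measure to an absolutely continuous measure. The Riemann--Lebesgue lemma gives $\int_{I^2}e(k\phi)\to0$ as $|k|\to\infty$.

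Therefore $\int_{I^2}|D_k|^2$ tends to $|I|^2$ times the number of terms, which is positive. It follows that $u_k=v_k=0$ for large $|k|$.
\end{proof}

\subsection{Continuation to complex thresholds}
We may now write $u(t)=U(e(t))$ and $v(t)=V(e(t))$, where $U(z)=\sum_{|k|\le N}u_kz^k$ and $V(z)=\sum_{|k|\le N'}v_kz^k$, with $u_Nv_{N'}\neq0$. Let $\mathcal{B}$ be the finite set of critical values of $U$ and $V$ on $\CC^*=\CC\setminus\{0\}$. Shrink $I$ so that it avoids $\mathcal{B}$, and fix a simply connected domain $\Omega\subset\CC\setminus\mathcal{B}$ containing $I$ and all large positive numbers.

On $\Omega$, the roots $z_1,\dots,z_{2N}$ of $U(z)=c$ and the roots $y_1,\dots,y_{2N'}$ of $V(y)=c$ are holomorphic functions. Continuation along loops in $\CC\setminus\mathcal{B}$ permutes both families simultaneously. Let $G$ be the resulting finite group, acting on $\R^{2N}\times\R^{2N'}$ by permutation of coordinates.

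As $c\to+\infty$, there are $N$ \emph{large} roots $z_i$, of order $c^{1/N}$, and $N$ \emph{small} ones, of order $c^{-1/N}$. Put $\epsilon_i=1$ for the former and $\epsilon_i=-1$ for the latter. Let $M$ be the real span of the orbit $G\epsilon$, and let $\Lambda:=(\dot z_i/z_i)_i$. Define $\epsilon'$, $M'$ and $\Lambda'$ in the same way for $V$. Since $\Lambda_i=1/(z_iU'(z_i))$,
\begin{equation}\label{eq:inf}
c\,\Lambda(c)\to\epsilon/N,\qquad c\,\Lambda'(c)\to\epsilon'/N'\qquad(c\to+\infty).
\end{equation}

We write $\langle\cdot,\cdot\rangle$ for the standard bilinear pairing. Let $\mathcal{R}$ be the space of real pairs $(\mm,\mm')$ such that, on $\Omega$,
\begin{gather}
u_k\sum_im_iz_i^k=v_k\sum_jm'_jy_j^k\qquad(k\ne0),\label{eq:rel}\\
\langle\mm,\Lambda\rangle=\langle\mm',\Lambda'\rangle .\label{eq:log}
\end{gather}
It is $G$-invariant by analytic continuation. By Lemma \ref{lem:cross} it contains $(\delta,\kappa\delta')$, where we assign the value zero to the roots that are off the unit circle for $c\in I$.

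\begin{lem}\label{lem:span}
For every $c$, we have $\Lambda(c)\in M\otimes\CC$ and $\Lambda'(c)\in M'\otimes\CC$.
\end{lem}

\begin{proof}
The space $M^\perp$ is spanned by integer vectors. For such a vector $\mm$, consider the algebraic function $\prod_iz_i^{m_i}$. Its branches are bounded for bounded $c$, because the roots then stay in a compact subset of $\CC^*$. At infinity, each branch has order $|c|^{\langle\mm,\gamma\epsilon\rangle/N}=1$ for some $\gamma\in G$. By Liouville's theorem the symmetric functions of the branches are constant, and hence so is the function. Its logarithmic derivative $\langle\mm,\Lambda\rangle$ is therefore zero. The proof for $V$ is identical.
\end{proof}

\begin{lem}\label{lem:iso}
We have $(\epsilon,\epsilon')\in\mathcal{R}$ and $|u_k|=|v_k|$ for all $k$, so that $N=N'$. Moreover, $\gamma\epsilon\mapsto\gamma\epsilon'$ extends to a linear isometry of $M$ onto $M'$ that commutes with $G$.
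\end{lem}

\begin{proof}
By \eqref{eq:density}, $\langle\delta,\Lambda\rangle\ne0$. Lemma \ref{lem:span} then gives $\gamma\in G$ with $\langle\gamma\delta,\epsilon\rangle\neq0$. A loop around infinity permutes the large roots cyclically and the small roots cyclically, for both $U$ and $V$. Average $\gamma(\delta,\kappa\delta')$ over the powers of this loop. Since $\sum\delta_i=\sum\delta'_j=0$, the result is a nonzero multiple of $(\epsilon,\theta\epsilon')$ for some $\theta\in\R$. By \eqref{eq:inf}, both $c\langle\epsilon,\Lambda\rangle$ and $c\langle\epsilon',\Lambda'\rangle$ tend to $2$, so \eqref{eq:log} forces $\theta=1$.

Let $k\ge1$. By Newton's identities $\sum_iz_i^k$ is a polynomial in $c$, and for large $c$
\[
\sum_{\text{small}}z_i^k=\frac1{2\pi\ii}\oint_{|z|=1}\frac{z^kU'(z)}{U(z)-c}\,dz=\frac{k\,\overline{u_k}}{c}+O(c^{-2}).
\]
Thus the coefficient of $c^{-1}$ in $u_k\sum_i\epsilon_iz_i^k$ is $-2k|u_k|^2$, and \eqref{eq:rel} gives $|u_k|=|v_k|$.

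Finally, \eqref{eq:log} for $(\gamma\epsilon,\gamma\epsilon')$ and \eqref{eq:inf} give $\langle\gamma\epsilon,\epsilon\rangle=\langle\gamma\epsilon',\epsilon'\rangle$ for all $\gamma\in G$. So the two orbits have the same Gram matrix.
\end{proof}

Translating $u$ or $v$ does not change \eqref{eq:rel} and \eqref{eq:log}. Multiplying both by the same positive number only rescales $c$. We therefore assume from now on that $u_{\pm N}=v_{\pm N}=1$, and we put $\omega:=e(1/N)$.

\subsection{Trigonometric polynomials without a gap}

\begin{prop}\label{prop:nogap}
If $u_k\neq0$ for $1\le k\le N$, then $v$ is a translate of $u$.
\end{prop}

\begin{proof}
We may assume $N\ge2$. For $0\le j<N$, put $a_j:=u_{N-j}$ and $\lambda_j:=v_{N-j}/u_{N-j}$. Then $|\lambda_j|=1$ and $\lambda_0=1$.

Let $Z(\tau)=\tau-a_1/N+O(\tau^{-1})$ be the Laurent series at infinity with $U(Z(\tau))=\tau^N$, and let $\bar Z$ be the series with conjugate coefficients. For $\tau=c^{1/N}>0$ large, the large roots are $Z(\omega^b\tau)$ and the small roots are $1/\bar Z(\omega^b\tau)$, with $b\in\Z/N\Z$. For $(\mm,\mm')\in\mathcal{R}$, let $m_b^+$ and $m^-_b$ be the corresponding entries of $\mm$, and set
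\[
A_j:=\sum_bm_b^+\omega^{-bj},\qquad B_j:=\sum_bm_b^-\omega^{-bj}.
\]
Define $A'_j$ and $B'_j$ from $\mm'$ and $V$ in the same way.

For $1\le j<N$, compare the coefficients of $\tau^{N-j}$ in \eqref{eq:rel} for $k=N-j$ and for $k=N-j+1$. Only large roots contribute, and the left sides are $a_jA_j$ and $-\frac{N-j+1}{N}a_{j-1}a_1A_j$. For the opposite values of $k$, only small roots contribute. As the $a_j$ are nonzero, we obtain
\begin{equation}\label{eq:AB}
A_j=\lambda_jA'_j=\lambda_{j-1}\lambda_1A'_j,\qquad
B_j=\overline{\lambda_j}\,B'_j=\overline{\lambda_{j-1}\lambda_1}\,B'_j .
\end{equation}
Call $j$ \emph{active} if one of $A_j,B_j,A'_j,B'_j$ is nonzero for some element of $\mathcal{R}$. For an active $j$, \eqref{eq:AB} gives $\lambda_j=\lambda_{j-1}\lambda_1$.

Suppose that $j$ is not active. Every $\mm\in G\epsilon$ is real, so it satisfies $\sum_bm^+_b\omega^{bj}=\overline{A_j}=0$. By Lemma \ref{lem:span}, $\sum_b\omega^{bj}\frac{d}{d\tau}\log Z(\omega^b\tau)=0$. Hence the coefficient of $\tau^{-j-1}$ in $Z'/Z$ vanishes. With the substitution $z=Z(\tau)$ on a large circle, this reads
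\begin{equation}\label{eq:inactive}
0=\frac1{2\pi\ii}\oint z^j\big(1+a_1z^{-1}+a_2z^{-2}+\cdots\big)^{j/N}\frac{dz}z=\frac jN\,a_j+\Pi_j(a_1,\dots,a_{j-1}).
\end{equation}
Here $\Pi_1=0$, and $\Pi_j$ is a polynomial depending only on $j$ and $N$, homogeneous of degree $j$ when $a_i$ has weight $i$. The same equation holds for the coefficients $\lambda_ia_i$ of $V$. So if $\lambda_i=\lambda_1^i$ for all $i<j$, then again $\lambda_j=\lambda_1^j$.

By induction, $\lambda_j=\lambda_1^j$ for all $j<N$. The index $1$ is active, since otherwise \eqref{eq:inactive} gives $a_1=0$. The four sums of index $N-1$ are the conjugates of those of index $1$, so \eqref{eq:AB} gives $\lambda_{N-1}=\overline{\lambda_1}$. Hence $\lambda_1^N=1$, and $v_k=\lambda_1^{-k}u_k$ for every $k$.
\end{proof}

\subsection{Trigonometric polynomials with a gap}
When a harmonic is missing, the induction above breaks down, and we use a critical value instead. We call a critical value of a Laurent polynomial $U$ \emph{elementary} if one of the following holds:
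\begin{itemize}
\item[(a)] it is attained at exactly one critical point in $\CC^*$, and this point is simple;
\item[(b)] $U(\mu/z)\equiv U(z)$ for some $\mu\in\CC^*$, and the value is attained at exactly two critical points, which are simple and are exchanged by $z\mapsto\mu/z$.
\end{itemize}
Having an elementary critical value is preserved by the normalization above.

\begin{prop}\label{prop:elem}
If $U$ has an elementary critical value $c_*$, then $v$ is a translate of $u$.
\end{prop}

\begin{proof}
Continue all roots along a path to a point near $c_*$, and let $\sigma\in G$ be given by a small loop around $c_*$. Put $r=1$ in case (a) and $r=2$ in case (b). Then $\sigma$ exchanges two roots $z_1,z_2$. If $r=2$, it also exchanges $z_3:=\mu/z_2$ and $z_4:=\mu/z_1$. It fixes the other $z_i$. The ratio $\rho:=z_1/z_2$ tends to $1$ at $c_*$ and is not equal to $1$, so it is nonconstant. If $r=2$, then $z_3/z_4=\rho$ too.

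Let $d$ be $(1,-1,0,\dots,0)$ if $r=1$, and $(1,-1,1,-1,0,\dots,0)$ if $r=2$. In case (b), the map $z\mapsto\mu/z$ commutes with continuation and exchanges large and small roots. So every $\mm\in G\epsilon$ has $m_3=-m_2$ and $m_4=-m_1$. In both cases, therefore,
\[
\mm-\sigma\mm=(m_1-m_2)\,d\qquad(\mm\in M).
\]
Since $\Lambda_1\not\equiv\Lambda_2$, Lemma \ref{lem:span} gives $\mm=\gamma\epsilon$ with $m_1\ne m_2$. Replacing $\gamma$ by $\sigma\gamma$ if necessary, we have $d=(\gamma\epsilon-\sigma\gamma\epsilon)/2$. Put $d':=(\gamma\epsilon'-\sigma\gamma\epsilon')/2$. Then $(d,d')\in\mathcal{R}$, and the entries of $d'$ lie in $\{0,\pm1\}$. By the isometry of Lemma \ref{lem:iso}, exactly $2r$ of them are nonzero, and
\[
\sigma d'=-d',\qquad(1-\sigma)M'=\R d',\qquad\sigma^2=1\ \text{on }M'.
\]

By Lemma \ref{lem:span}, the last identity shows that $y_{\sigma^2(j)}/y_j$ is constant. Roots in one cycle of $\sigma$ have the same nonzero limit at $c_*$, so the constant is $1$, and $\sigma$ is an involution on the $y_j$. We can thus number these roots so that $d'$ has the same entries as $d$, and $\sigma$ exchanges $y_1,y_2$ and, if $r=2$, also $y_3,y_4$.

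If $r=2$, the inclusion $(1-\sigma)\Lambda'\in\CC d'$ gives $\Lambda'_1-\Lambda'_2=\Lambda'_3-\Lambda'_4$. In both cases \eqref{eq:log} then gives $\Lambda'_1-\Lambda'_2=\Lambda_1-\Lambda_2$. Thus $y_1/y_2$, and $y_3/y_4$ if $r=2$, have the same logarithmic derivative as $\rho$ and the same limit at $c_*$. So they equal $\rho$.

Apply \eqref{eq:rel} to $(d,d')$ with $k=\pm N$, and divide by $\rho^k-1$. If $r=1$, we get $y_2^N=z_2^N$. If $r=2$, we get
\[
y_2^N+y_4^N=z_2^N+z_4^N,\qquad y_2^{-N}+y_4^{-N}=z_2^{-N}+z_4^{-N}.
\]
The first sum is not identically zero. Otherwise $z_4=\nu z_2$ with $\nu^N=-1$, and then $U(\nu z)\equiv U(z)$, which contradicts $u_N\neq0$. Dividing the two identities gives $y_2^Ny_4^N=z_2^Nz_4^N$, so $y_2^N$ equals $z_2^N$ or $z_4^N$.

In every case $y_2=\nu z_i$ for some $i$ and some root of unity $\nu$. Hence $V(\nu z)\equiv U(z)$.
\end{proof}

It remains to see that taking increments produces an elementary critical value, whatever the coincidences among the critical values of $f$ itself.

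\begin{lem}\label{lem:generic}
Let $f(t)=F(e(t))$ be a WSF that is a trigonometric polynomial of degree $N\ge2$. For all but finitely many $q\in\CC^*$, the Laurent polynomial $U_q(z):=F(qz)-F(z)$ has an elementary critical value.
\end{lem}

\begin{proof}
The set of $q$ with this property is defined by polynomial equations, inequations and quantifiers over $\CC$. By Chevalley's theorem it is constructible, hence finite or cofinite. It suffices to show that it contains a nonempty open set.

Put $H(z):=zF'(z)$. Since $f$ has least period $1$, the identity $H(\nu z)\equiv H(z)$ holds only for $\nu=1$. The critical points of $U_q$ are the zeros of $\Psi(q,z):=H(qz)-H(z)$. Let $Z$ and $Y$ be Laurent series with simple poles at infinity such that $H(Z(\tau))=H(1/Y(\tau))=\tau^N$. For large $\tau$, the roots of $H=\tau^N$ are the $Z(\omega^b\tau)$ and the $1/Y(\omega^b\tau)$.

The function $Q(\tau):=Z(\omega\tau)/Z(\tau)$ tends to $\omega$ at infinity. It is nonconstant, since otherwise $H(\omega z)\equiv H(z)$. Choose a small disc $D$ of large values of $\tau$ on which $Q'\ne0$ and $Q^N\neq1$. Shrink it so that the distinct critical points of $U_{Q(\tau)}$ are holomorphic in $\tau$, and any two of their critical values agree everywhere or nowhere on $D$.

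We have $\Psi(Q,Z)=0$, so $Z(\tau)$ is one of these critical points. Differentiating gives $\Psi_zZ'=-ZH'(QZ)Q'\neq0$, so it is simple. For any critical point $X(\tau)$,
\[
\frac{d}{d\tau}U_{Q}(X)=H(QX)\,\frac{Q'}{Q}.
\]
If $X$ has the same critical value as $Z$, it follows that $H(X)=H(QX)=\tau^N$. As $|Q|$ is close to $1$, the roots $X$ and $QX$ are both large or both small. The identities below extend from $D$ to a neighborhood of infinity, and their exponents are fixed by $Q\to\omega$.

If both are large, then $X=Z(\omega^b\tau)$ and $QX=Z(\omega^{b+1}\tau)$. The function $R:=X/Z$ satisfies $R(\omega\tau)=R(\tau)$, so $R^N=\prod_{a=1}^NR(\omega^a\tau)=1$. Thus $R$ is a constant with $H(Rz)\equiv H(z)$, and $X=Z$.

If both are small, then $X=1/Y(\omega^{b+1}\tau)$ and $QX=1/Y(\omega^b\tau)$. The function $R:=QXZ=Z(\tau)/Y(\omega^b\tau)$ again satisfies $R(\omega\tau)=R(\tau)$. Now $R^N=\prod_{a=1}^NR(\omega^a\tau)$ is the product of all the roots of $H=\tau^N$, which does not depend on $\tau$. So $R$ is a constant $\mu$ with $H(\mu/z)\equiv H(z)$. There is at most one such $\mu$, since the ratio $\nu$ of two of them satisfies $H(\nu z)\equiv H(z)$. As $F$ has no constant term, $F(\mu/z)=-F(z)$, and therefore $U_q(\mu/(qz))=U_q(z)$. This symmetry exchanges $Z$ and $X=\mu/(QZ)$, so $X$ is simple as well.

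Hence the critical value at $Z(\tau)$ is elementary for every $q$ in the open set $Q(D)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
If $f$ has no gap, apply Propositions \ref{prop:inf} and \ref{prop:nogap}. If $f$ has a gap, let $\mathcal{E}(f)$ be the set of $\xi$ for which $q=e(\xi)$ is exceptional in Lemma \ref{lem:generic}. Since $U(z)=U_q(z/q)$, Propositions \ref{prop:inf} and \ref{prop:elem} apply for all other irrational $\xi$.
\end{proof}

When the degree is bounded, finitely many numbers are enough.

\begin{cor}
For each $N$ there is an integer $K$ with the following property. Let $\xi$ be irrational, and let the WSFs $f$ and $g$ be trigonometric polynomials of degree at most $N$, where $f$ has no gap. If $\zeta^f_c(\ell)=\zeta^g_c(\ell)$ for $|\ell|\le N$ and for $K$ distinct thresholds $c\in(\min u,\max u)$, then $g$ is a translate of $f$.
\end{cor}

\begin{proof}
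A trigonometric polynomial of degree at most $N$ is determined by its values at $2N+1$ points, so \eqref{eq:fourier} holds at these thresholds. The triples $(u,v,c)$ with $\min u<c<\min(\max u,\max v)$ that satisfy \eqref{eq:fourier} form a set definable in the real field with restricted sine and cosine. This structure is o-minimal, so the finite members of a definable family have bounded cardinality \cite{vdD}. By Theorem \ref{thm:det}, the fiber over $(u,v)$ is finite when $u$ has no gap and $v$ is not a translate of $u$.
\end{proof}

\begin{rem}
In the continuous version of PRSA considered in \cite{ANWY}, the hinge rule is $f'(t)>c$. The proofs above apply with $u=f'$ and $v=g'$, and give the conclusion of Theorem \ref{thm:det} for every WSF without a gap.
\end{rem}

\subsection{Examples}
\emph{One threshold is not enough.} Let $f(t)=\cos2\pi t+\frac14\cos4\pi t$ and $g=-f$. These are not translates, since $\int f^3\neq0$. We have $u(\xi-t)=-u(t)$, so $p_u(0)=p_v(0)=1/2$. Since $f$ has mean zero, \eqref{eq:curve} gives $\zeta_0^f=\zeta_0^g$.

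\emph{Smoothness is not enough.} This example uses homometric sets \cite{RS}. Let $\psi\in C^\infty(\T)$ be even, with mean zero and support $[-\frac1{28},\frac1{28}]$, and let $\xi<\frac1{14}$. Put
\[
f(t)=\sum_{a\in S}\psi(t-a/7),\qquad S=\{0,1,3\}.
\]
The increments of the three bumps have disjoint supports. Hence $\one_{u>c}=\one_{0>c}+\sum_{a\in S}\chi_c(\cdot-a/7)$ for a function $\chi_c$ that does not depend on $S$. By \eqref{eq:curve}, the curves depend on $S$ only through its multiset of differences, so $f(t)$ and $f(-t)$ have the same curve at every threshold. They are not translates, because the cyclic spacings of their bumps are $(1,2,4)/7$ and $(4,2,1)/7$.

\section{PRSA for stochastic processes}\label{sec:sto}

\subsection{Preliminaries}
We return to the model \eqref{eq:model}, and put $u_j:=f_j-f_j(\cdot-\xi_j)$. At a fixed threshold, every component affects the hinge points of all the others. The next lemma removes this interaction.

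\begin{lem}\label{lem:add}
For real $\theta$ near $0$, let $K_\theta(\ell):=\E[x_\ell e^{\ii\theta w_0}]/\E[e^{\ii\theta w_0}]$. Then
\begin{equation}\label{eq:add}
K_\theta(\ell)=\sum_{j=1}^Jh_{j,\theta}(\xi_j\ell)+r_\theta(\ell),\qquad
h_{j,\theta}(s):=\frac{\int_\T f_j(t+s)e^{\ii\theta u_j(t)}\,dt}{\int_\T e^{\ii\theta u_j(t)}\,dt},
\end{equation}
where $r_\theta(\ell)\to0$ as $\ell\to\infty$. For Gaussian noise, $r_\theta(\ell)=\ii\theta\,(C(\ell)-C(\ell+1))$. Two models whose PRSA curves agree at every threshold where both are defined have the same $K_\theta$.
\end{lem}

\begin{proof}
By independence the expectations factor, and we get \eqref{eq:add} with
\[
r_\theta(\ell)=\E\big[\eta_\ell e^{\ii\theta(\eta_0-\eta_{-1})}\big]\big/\E\big[e^{\ii\theta(\eta_0-\eta_{-1})}\big].
\]
This tends to $\E\eta_0=0$ by mixing and truncation of $\eta_\ell$. Gaussian integration by parts gives its value in the Gaussian case.

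For the last claim we use the classical inversion of the mean excess function. Let $\Phi(c):=\E(w_0-c)_+$. On the half-line where $\Phi>0$, we have almost everywhere
\[
(\log\Phi)'(c)=-\frac{\PP(w_0>c)}{\Phi(c)}=-\frac1{\zeta_c(0)-\zeta_c(-1)-c}.
\]
Also $\Phi(c)\sim|c|$ as $c\to-\infty$. So the two models have the same $\Phi$ wherever both functions are positive, and hence everywhere, by continuity and monotonicity. They then have the same $\PP(w_0>c)$ and the same $\E[x_\ell\one_{w_0>c}]$ for all $c$. These determine the finite measures whose Fourier transforms are the denominator and the numerator of $K_\theta(\ell)$.
\end{proof}

\subsection{Identifiability of the components}

\begin{thm}\label{thm:sto}
Let $x$ and $\tilde x$ follow the model \eqref{eq:model}, with $\xi_j\notin\mathcal{E}(f_j)$ for each component of $x$. Assume one of the following.
\begin{enumerate}
\item Their PRSA curves agree at every threshold where both are defined.
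\item Both noises are Gaussian and nonzero, and the PRSA curves agree on a bounded infinite set of thresholds.
\end{enumerate}
Then $\tilde J=J$ and, after renumbering, $\tilde\xi_j=\xi_j$ and $\tilde f_j$ is a translate of $f_j$ for every $j$. If both noises are Gaussian, then also $\tilde C=C$, so $x$ and $\tilde x$ have the same law.
\end{thm}

\begin{proof}
We first reduce (2) to (1). Since $C(0)>0$ and $C(k)\to0$, we have $\sigma^2:=2(C(0)-C(1))>0$. Let $\bar\Phi$ be the standard Gaussian tail function, and let $S:=\sum_ju_j(\varphi_j)$. Conditioning on the phases gives $\PP(w_0>c)=\E\,\bar\Phi((c-S)/\sigma)$ and
\[
\E[x_\ell\one_{w_0>c}]=\E\Big[(x_\ell-\eta_\ell)\,\bar\Phi\Big(\frac{c-S}\sigma\Big)\Big]-\frac{C(\ell)-C(\ell+1)}{\sigma}\,\E\,\bar\Phi'\Big(\frac{c-S}\sigma\Big).
\]
The variables $S$ and $x_\ell-\eta_\ell$ are bounded, so $\zeta_c(\ell)$ is real-analytic in $c\in\R$. Thus (2) implies (1), and by Lemma \ref{lem:add} the two models have the same $K_\theta$.

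Next we identify the frequencies. The points $k\xi_j\in\T$, for $k\ne0$ and $1\le j\le J$, are distinct. By \eqref{eq:add}, the limit
\[
\lim_{n\to\infty}\frac1n\sum_{\ell=1}^nK_\theta(\ell)\,e(-\alpha\ell)
\]
is zero unless $\alpha$ is one of these points. At $\alpha=k\xi_j$ it is the $k$th Fourier coefficient of $h_{j,\theta}$, which equals $\ii\theta\,(f_j)_k\overline{(u_j)_k}+O(\theta^2)$. Hence both models have the same set
\[
\Sigma:=\{k\xi_j:\ (f_j)_k\ne0,\ 1\le j\le J\}\subset\T .
\]
Two elements $\alpha,\alpha'$ of $\Sigma$ come from the same component exactly when $n\alpha=n'\alpha'$ in $\T$ for some nonzero integers $n,n'$. Since $f_j$ has least period $1$, its elements generate the group $\Z\xi_j$, whose only generators are $\pm\xi_j$. So $\Sigma$ determines $J$ and the frequencies. The limits above then give $h_{j,\theta}=\tilde h_{j,\theta}$ for small $\theta$.

Finally we identify the WSFs. We have
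\[
h_{j,\theta}(0)-h_{j,\theta}(-\xi_j)=-\ii\,\frac{d}{d\theta}\log\int_\T e^{\ii\theta u_j}\,dt .
\]
So $h_{j,\theta}$ and $\tilde h_{j,\theta}$ have the same denominator for small $\theta$, and therefore the same numerator. Both are entire in $\theta$, so this holds for all $\theta$. By uniqueness of Fourier transforms, $p_{u_j}(c)$ and $\int_{\{u_j>c\}}f_j(t+s)\,dt$ are the same in both models for all $c$ and $s$. In other words, $f_j$ and $\tilde f_j$ have the same noiseless curves \eqref{eq:curve}, and Theorem \ref{thm:det} applies.

The remainders $r_\theta$ in \eqref{eq:add} now agree. For Gaussian noises this gives $\tilde C=C$, because both covariances tend to zero.
\end{proof}

\begin{rem}
PRSA is often said to detect asymmetry under time reversal; see the discussion in \cite{ANWY}. Theorem \ref{thm:sto}, with $\tilde x_m=x_{-m}$, gives a precise form of this claim. If the record and its reversal have the same curves at all thresholds, then every $f_j$ is symmetric about some point.
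\end{rem}

\subsection{Sinusoidal components and a single threshold}
For sinusoids, the distortion found in \cite[Theorem 3.1]{ANWY} can be undone without varying $c$. The proof adapts the convexity behind the uniqueness of risk budgeting portfolios \cite{CFG}. There the probability of the conditioning event is prescribed, while here it is unknown.

\begin{prop}\label{prop:one}
Let $x$ and $\tilde x$ follow the model \eqref{eq:model}, with Gaussian or zero noise and with every WSF of the form $A\cos2\pi t$, $A>0$. Let $c\le0$ be such that both hinge probabilities lie in $(0,1)$. If $\zeta_c=\tilde\zeta_c$, then $x$ and $\tilde x$ have the same law.
\end{prop}

\begin{proof}
Write $w_0=\sum_{j=0}^Ja_j\Xi_j$ with independent $\Xi_j$. Here $\Xi_0$ is standard Gaussian and $a_0=\sqrt{2(C(0)-C(1))}$. For $j\ge1$, $\Xi_j=-\sin\psi_j$ with $\psi_j=2\pi\varphi_j-\pi\xi_j$, and $a_j=2A_j\sin\pi\xi_j$. Put $b_j:=\E[a_j\Xi_j\mid w_0>c]$. The symmetries $\psi_j\mapsto\pi-\psi_j$ and Gaussian regression give, as in \cite{ANWY},
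\[
\zeta_c(\ell)=\sum_{j=1}^Jb_j\,\frac{\sin\pi\xi_j(2\ell+1)}{2\sin\pi\xi_j}+b_0\,\frac{C(\ell)-C(\ell+1)}{a_0^2}.
\]
The last term is absent if $a_0=0$, and otherwise it equals $b_0/2$ at $\ell=0$.

If $a_j>0$, then $b_j>0$. Indeed, $\PP(w_0>c\mid\Xi_j)$ is nondecreasing in $\Xi_j$. The support of $w_0-a_j\Xi_j$ is connected, so this function can be constant only if it is $0$ or $1$, which is excluded.

Separating the oscillating terms from the decaying one, we see that the two models have the same frequencies and the same $b_j$. Either both noises vanish, and we drop the index $0$, or $C/a_0^2=\tilde C/\tilde a_0^2$. It remains to show that the ratios $r_j:=\tilde a_j/a_j$ equal $1$.

Realize $w_0$ and $\tilde w_0$ with the same variables $\Xi_j$. Let $p,\tilde p$ be the hinge probabilities, and put $B:=\sum_jb_j+|c|$. Then
\[
\tilde pB=\E(\tilde w_0-c)_+\ge\E[(\tilde w_0-c)\one_{w_0>c}]=p\Big(\sum_jr_jb_j+|c|\Big).
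\]
Exchanging the models and multiplying the two inequalities gives
\[
B^2\ge\Big(\sum_jr_jb_j+|c|\Big)\Big(\sum_jr_j^{-1}b_j+|c|\Big).
\]
By the equality case of the Cauchy--Schwarz inequality, the $r_j$ have a common value $r$, and $r=1$ if $c<0$. If $c=0$, the hinge events coincide, so $b_j=\tilde b_j=rb_j$ and again $r=1$.
\end{proof}

\subsection{An example with coupled frequencies}
Theorem \ref{thm:sto} fails for general quasi-periodic signals, even for a sum of six sinusoids. Let $1,\xi_1,\xi_2,\xi_3$ be rationally independent, and let $\vartheta_1,\vartheta_2,\vartheta_3$ be independent uniform angles. Put
\begin{align*}
\alpha&=(\xi_1,\ \xi_2,\ \xi_3,\ \xi_1-\xi_2,\ \xi_2-\xi_3,\ \xi_3-\xi_1),\\
\psi&=(\vartheta_1,\ \vartheta_2,\ \vartheta_3,\ \vartheta_1-\vartheta_2,\ \vartheta_2-\vartheta_3,\ \vartheta_3-\vartheta_1),
\end{align*}
and
\[
x_m=-\sum_{j=1}^6\frac{\cos(\psi_j+\pi\alpha_j(2m+1))}{2\sin\pi\alpha_j},\qquad\text{so that}\quad w_0=\sum_{j=1}^6\sin\psi_j .
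\]
A cyclic permutation of the $\vartheta_i$ preserves their law and $w_0$. So does the map $\vartheta\mapsto(\pi-\vartheta_1,\ \vartheta_3-\vartheta_1,\ \pi+\vartheta_2-\vartheta_1)$, which sends $\psi$ to
\[
(\pi-\psi_1,\ \psi_6,\ \pi-\psi_4,\ \pi-\psi_3,\ \pi-\psi_5,\ \psi_2)\pmod{2\pi}.
\]
Together these symmetries give $\E[\cos\psi_j\mid w_0]=0$ and $\E[\sin\psi_j\mid w_0]=w_0/6$ for all $j$. Hence
\[
\E[x_\ell\mid w_0]=w_0\sum_{j=1}^6\frac{\sin\pi\alpha_j(2\ell+1)}{12\sin\pi\alpha_j}.
\]
The law of $w_0$ is symmetric, so $x$ and $-x$ have the same curve at every threshold. Their laws differ: the combination $\psi_1-\psi_2-\psi_4$ of the phases can be read from a sample path, and it is $0$ for $x$ and $\pi$ for $-x$. In this example the curves at different thresholds are proportional, as they are for the Gaussian noise in \cite{ANWY}.

\section{Conclusion and future direction}
A single PRSA curve gives a distorted view of an oscillation. For analytic waveforms with independent frequencies, however, the dependence of the curve on the threshold determines every waveform, even in unknown noise. This suggests recording the output at several thresholds when the shape of the cycle is of interest.

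Three questions remain. First, we know no WSF for which the conclusion of Theorem \ref{thm:det} fails at an irrational frequency, and we expect that the set $\mathcal{E}(f)$ can be removed. Second, our results concern the limiting curves and rely on analytic continuation, so they give no error bound for a finite record. It would be useful to know which thresholds permit a stable reconstruction, and how many are needed. Third, the last example owes its ambiguity to a finite group of symmetries of the torus. One may ask whether every ambiguity among analytic quasi-periodic signals has such an origin.

\begin{thebibliography}{99}

\bibitem{AK} R.~L. Adler and A.~G. Konheim, A note on translation invariants, \emph{Proc. Amer. Math. Soc.} 13 (1962), 425--428.

\bibitem{ANWY} J.~Akahori, J.~Najnudel, H.-T. Wu and J.-Y. Yen, Theoretical analysis of phase-rectified signal averaging (PRSA) algorithm, arXiv:2511.01659.

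\bibitem{ABC} A.~\'Alvarez, J.~L. Bravo and C.~Christopher, On the trigonometric moment problem, arXiv:1108.0172.

\bibitem{Bauer} A.~Bauer, J.~W. Kantelhardt, A.~Bunde, P.~Barthel, R.~Schneider, M.~Malik and G.~Schmidt, Phase-rectified signal averaging detects quasi-periodicities in non-stationary data, \emph{Physica A} 364 (2006), 423--434.

\bibitem{CFG} A.~R. Cetingoz, J.-D. Fermanian and O.~Gu\'eant, Risk budgeting portfolios: existence and computation, arXiv:2211.07212.

\bibitem{CFS} I.~P. Cornfeld, S.~V. Fomin and Ya.~G. Sinai, \emph{Ergodic Theory}, Springer, 1982.

\bibitem{vdD} L.~van den Dries and C.~Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.} 84 (1996), 497--540.

\bibitem{JK} P.~Jaming and M.~N. Kolountzakis, Reconstruction of functions from their triple correlations, arXiv:math/0207051.

\bibitem{Lar} M.~J. Larsen, Can one hear the shape of a random walk?, arXiv:2412.19762.

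\bibitem{Pak} F.~Pakovich, On rational functions orthogonal to all powers of a given rational function on a curve, arXiv:0910.2105.

\bibitem{RS} J.~Rosenblatt and P.~D. Seymour, The structure of homometric sets, \emph{SIAM J. Algebraic Discrete Methods} 3 (1982), 343--350.

\bibitem{Rup} M.~W. Rupniewski, Period and signal reconstruction from the curve of trains of samples, arXiv:2008.08832.

\bibitem{Wu} H.-T. Wu, Instantaneous frequency and wave shape functions (I), \emph{Appl. Comput. Harmon. Anal.} 35 (2013), 181--199.

\end{thebibliography}

\end{document}
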